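# On the Degree Bound for Long Memory in Tensor-Power Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor-power (TP) recurrent model updates its state by a homogeneous polynomial of degree $p$. The main theorem of Qiu et al. (2021) asserts that, for small sub-Gaussian weights, long memory forces $p$ to be large. We show that this theorem has no proof at full strength, because it is false for every $p\ge 2$. Arbitrarily small weights can support a stationary, mixing, finite-variance process with long memory. We then give a short proof of what can be saved. The stated inequality holds, with explicit constants, for $p=1$, and for every $p$ once the transition is capped at large states. The proof uses one coupling and one application of Jensen's inequality, and needs neither covering nets nor geometric ergodicity.

## 1 Introduction

Recurrent neural networks (RNNs) carry information through a hidden state, and polynomial transitions have been proposed as a way to carry it for longer. Qiu et al. (2021) studied this idea in the *tensor-power (TP) recurrent model*. Their Theorem 2 says that, in dimension $n$ with random weights of scale $\sigma$, long memory needs a degree of order at least $1/(\sigma\sqrt n)$.

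Their argument has two steps. First, their Lemma 1 says that a weight tensor of spectral norm below one gives short memory. It is presented as a consequence of an ergodicity theorem of Zhao et al. (2020). Second, the norm is bounded by a theorem of Tomioka and Suzuki (2014). However, the ergodicity theorem concerns transitions of at most linear growth, and no non-zero homogeneous polynomial of degree $p\ge2$ is of that kind. This leaves two questions. *When is the degree bound true? How simply can it be proved in those cases?*

On the positive side, we prove the bound from first principles for $p=1$, and for a capped model of any degree (see *Thm. 1*). On the negative side, uncapped models with $p\ge2$ and atomless weights almost surely have no stationary solution (see *Thm. 2*). Other admissible weights give stationary long memory, however small $\sigma$ is (see *Thm. 3*). **We therefore do not prove the theorem as published. We refute it and prove a corrected version.**

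### 1.1 Related works

**Memory of recurrent models.** The closest works are Qiu et al. (2021) and Zhao et al. (2020), whose framework we use. Our account of the former's argument follows its main text, and our counterexamples address the statements themselves. In place of geometric ergodicity we use the classical coupling and backward iteration of random contractions (Diaconis and Freedman, 1999; Wu and Shao, 2004).

**Norms of random tensors.** Tomioka and Suzuki (2014) use a net, an estimate of the discretization error and a union bound. Net-free methods include the PAC-Bayesian argument of Aden-Ali (2025) and the moment method of Dartois and McKenna (2026). The idea behind our Lemma 2, averaging over a small ball inside a larger one, appears for matrices in Zhivotovskiy (2024, Sec. 2.1), who builds on work of Catoni and co-authors. We apply it to tensors and replace the entropy formalism by Jensen's inequality.

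**Explosion and long-range dependence.** The explosion of polynomial autoregressions under unbounded noise is a known phenomenon (Chan and Tong, 1994; Cline and Pu, 2001), of which Thm. 2 is an instance. Thm. 3 combines two known facts: the map $z\mapsto z^p$ shifts the base-$p$ digits of an angle, and heavy-tailed renewal processes have long memory (Daley, 1999).

*All proofs are in the supplementary material after the references.*

## 2 Preliminaries

This section fixes the notation, defines memory and states the claim under study.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector. For a tensor with $q$ indices, including a matrix, it denotes the spectral norm
$$\|\mathcal A\|=\max_{\|\mathbf u_1\|=\dots=\|\mathbf u_q\|=1}\langle\mathcal A,\mathbf u_1\otimes\cdots\otimes\mathbf u_q\rangle .$$
If $\mathcal M$ has $p+1$ indices, $\mathcal M\cdot(\mathbf x_1\otimes\cdots\otimes\mathbf x_p)$ is the vector obtained by contracting the first $p$. Its norm is at most $\|\mathcal M\|\prod_i\|\mathbf x_i\|$. The $j$th coordinate of $\mathbf x$ is $\mathbf x[j]$, and $p_0=\log(3/2)$.

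### 2.1 Recurrent network process (RNP)

The state $\mathbf s^{(t)}=(\mathbf y^{(t)},\mathbf h^{(t)})\in\mathbb R^n$ consists of an output in $\mathbb R^l$, $l\ge1$, and a hidden state in $\mathbb R^m$. The RNP with transition $F$ is
$$\mathbf s^{(t)}=F(\mathbf s^{(t-1)})+(\varepsilon^{(t)},\mathbf 0),\qquad t\ge1,\tag{1}$$
where the $\varepsilon^{(t)}\in\mathbb R^l$ are i.i.d. A *solution* is a process obeying (1) whose initial state is independent of $(\varepsilon^{(t)})_{t\ge1}$.

**Assumption 1.** The noise has a continuous, everywhere positive density and a finite second moment.

**Definition 1 (memory).** The RNP has *short memory* if it has a second-order stationary solution and every such solution has summable autocovariances. It has *long memory* if some second-order stationary solution has non-summable autocovariances. It is *non-stationary* if it has no second-order stationary solution.

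The rough definition of Qiu et al. calls everything that is not short memory long. The precise definition to which they refer presupposes stationarity (Zhao et al., 2020, Def. 1). Thms. 1 and 3 hold whichever way the non-stationary case is counted.

### 2.2 Tensor-power (TP) recurrent model

The *TP-RNP* is (1) with $F(\mathbf s)=\mathcal M\cdot\mathbf s^{\otimes p}$. The weights are drawn once, independently of the noise, and memory refers to the process with these weights fixed.

**Assumption 2 (sub-Gaussian weights).** The tensor $\mathcal A\in\mathbb R^{n^{p+1}}$ has independent, zero-mean entries, each with moment generating function at most $e^{\sigma^2\lambda^2/2}$ at every $\lambda\in\mathbb R$. The tensor $\mathcal M$ is the average of $\mathcal A$ over the $p$ cyclic shifts of its first $p$ indices.

Shifts preserve both the norm and the polynomial. Hence $\|\mathcal M\|\le\|\mathcal A\|$ and $\mathcal M\cdot\mathbf s^{\otimes p}=\mathcal A\cdot\mathbf s^{\otimes p}$.

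With "high probability" written as $1-\delta$, for $\delta\in(0,1)$, the published theorem reads as follows.

**Claim (Qiu et al., 2021, Thm. 2).** *There are constants $C_1,C_2>0$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$, long memory of the TP-RNP implies*
$$p\ \ge\ \frac{p_0}{2}\left(1+\sqrt{1+\frac{C_1}{n\sigma^2}-\frac{C_2}{n}}\right)-1.\tag{2}$$

We regard (2) as satisfied when the radicand is negative. The constants must not depend on $\sigma$, since $C_1=C_2\sigma^2$ would make (2) trivial. Because (2) is not random, the Claim says that long memory has probability at most $\delta$ whenever (2) fails.

## 3 Memory of TP recurrent model

We first prove the valid form of the bound, and then examine the uncapped model with $p\ge2$.

### 3.1 Perspective from contraction

The dynamical step needs only a Lipschitz condition.

**Lemma 1.** *Suppose that the noise has a finite second moment, $F(\mathbf 0)=\mathbf 0$, and $F$ is $a$-Lipschitz with $a<1$. Then the RNP has short memory. Moreover, each solution with a square-integrable initial state satisfies $\|\mathrm{Cov}(\mathbf s^{(t+k)},\mathbf s^{(t)})\|\le Ka^k$ for all $t,k\ge0$ and some finite $K$.*

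The probabilistic step is a tail bound, valid for every degree.

**Lemma 2.** *Under Assumption 2, with $q=p+1$,*
$$\mathbb P(\|\mathcal M\|\ge1)\le(1+q/p_0)^{nq}\,e^{-2/(9\sigma^2)}.$$

The theorem of Tomioka and Suzuki gives the larger bound $2(2q/p_0)^{nq}e^{-1/(8\sigma^2)}$, so nothing is lost by dropping the net.

To join the two lemmas we need a transition that is $\|\mathcal M\|$-Lipschitz. Define the *capped TP-RNP* by
$$F_c(\mathbf s)=\frac{\mathcal M\cdot\mathbf s^{\otimes p}}{\max\{1,\ p\|\mathbf s\|^{p-1}\}}.\tag{3}$$
For $p=1$ this is exactly the original model. For $p\ge2$ the two transitions agree on the ball of radius $p^{-1/(p-1)}\ge1/2$.

**Theorem 1 (The degree bound holds for linear and capped models).** *Let Assumptions 1 and 2 hold, and set*
$$C_1=\frac{8}{9p_0},\qquad C_2=\frac{4\log(1/\delta)}{p_0}.$$
*If (2) fails, then with probability at least $1-\delta$ we have $\|\mathcal M\|<1$ and the capped TP-RNP has short memory. Thus the Claim holds for the capped model of every degree, and for the original model when $p=1$.*

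The proof does not use the density of the noise.

### 3.2 Perspective from stability analysis

Without the cap, a small norm does not control the dynamics. A scalar example already shows this.

**Example.** Let $p=2$ and $l=1$. Let the only non-zero weight be $\mathcal A_{111}=a=\pm\sigma$, with a fair sign. Take standard Gaussian noise and start from zero, so that $y^{(t)}=a(y^{(t-1)})^2+\varepsilon^{(t)}$. Both assumptions hold, $\|\mathcal M\|=\sigma$, and all moments are finite. Yet for every $\sigma>0$ and either sign,
$$\mathrm{Cov}(y^{(2)},y^{(2+k)})\to\infty\qquad(k\to\infty).$$

Such instability is typical.

**Theorem 2 (Generic non-linear models are non-stationary).** *Let $p\ge2$, let Assumptions 1 and 2 hold, and suppose that every entry of $\mathcal A$ has an atomless law. Then, for almost every $\mathcal A$, every solution of the TP-RNP satisfies $\mathbb E\|\mathbf s^{(t)}\|^2\to\infty$.*

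The right-hand side of (2) tends to infinity as $\sigma\to0$. So if non-stationarity counts as long memory, i.i.d. Gaussian weights refute the Claim for every $p\ge2$. If it does not, Thms. 1 and 2 prove the Claim for atomless weights in every degree, though vacuously for $p\ge2$. The next theorem shows that requiring stationarity does not save the Claim under its own assumptions.

**Theorem 3 (Long memory does not require a high degree).** *Let $p\ge2$, $l\ge1$, $m\ge2$, $\sigma>0$ and $\beta\in(0,1)$, and take any noise obeying Assumption 1. There is a law of $\mathcal A$ obeying Assumption 2 for which the following holds with probability at least $1-\beta$. We have $\|\mathcal M\|\le\sigma$, and the TP-RNP has a strictly stationary, mixing, square-integrable solution with*
$$\mathrm{Var}\Big(\sum_{t=1}^N\mathbf y^{(t)}[1]\Big)\ge cN^{3/2}\tag{4}$$
*for some $c>0$ and all large $N$. In particular, it has long memory.*

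Given any $C_1,C_2$ and $\delta$, choose $\beta<1-\delta$, and choose $\sigma$ so small that (2) fails. Long memory then has probability greater than $\delta$. Hence the Claim is false for every $p\ge2$, even if its constants may depend on $p$, $n$, $\delta$ and the noise. Taking $\sigma<1$ also refutes Lemma 1 of Qiu et al.

### 3.3 Discussion

The obstruction is a change of units. Multiplying the state and the noise by $\lambda>0$ replaces $\mathcal M$ by $\lambda^{1-p}\mathcal M$, while preserving Assumption 1 and the memory of the process. For $p\ge2$, every model is therefore equivalent to one with arbitrarily small weights. For $p=1$ the weights do not change, and in (3) the cap fixes the unit of length.

## 4 Concluding remarks

The published bound holds for the original model in degree one and fails in every higher degree. Its random-tensor part is sound, and a cap on the transition restores the conclusion in all degrees.

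Thm. 3 is not a recipe for useful memory. Its weights are specially chosen, and its memory is stored in the initial hidden state. The Claim excludes neither feature. Our results do not bear on the experiments of Qiu et al.

# Supplementary material

## A Proofs for Section 3.1

### A.1 Proof of Lemma 1

Extend the noise to all integer times. For $j\le t$, let $\mathbf z_j^{(t)}$ be the state at time $t$ when (1) is started from $\mathbf 0$ at time $j$. Then
$$\|\mathbf z_{j-1}^{(t)}-\mathbf z_j^{(t)}\|\le a^{t-j}\|\varepsilon^{(j)}\|.$$
So $\mathbf z_j^{(t)}$ converges in $L^2$ as $j\to-\infty$. The limit is a fixed function of $(\varepsilon^{(t)},\varepsilon^{(t-1)},\dots)$ and obeys (1), so it is a stationary solution.

Now take any solution with a square-integrable initial state. Since $\|\mathbf s^{(t)}\|\le a\|\mathbf s^{(t-1)}\|+\|\varepsilon^{(t)}\|$, the number $K=\sup_t\mathbb E\|\mathbf s^{(t)}\|^2$ is finite. The vector $\mathbf z_t^{(t+k)}$ is independent of $\mathbf s^{(t)}$ and lies within $a^k\|\mathbf s^{(t)}\|$ of $\mathbf s^{(t+k)}$. By Cauchy–Schwarz,
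$$\|\mathrm{Cov}(\mathbf s^{(t+k)},\mathbf s^{(t)})\|=\|\mathrm{Cov}(\mathbf s^{(t+k)}-\mathbf z_t^{(t+k)},\mathbf s^{(t)})\|\le Ka^k.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Put $f(\mathbf x)=\langle\mathcal A,\mathbf x_1\otimes\cdots\otimes\mathbf x_q\rangle$ and $\rho=p_0/q$. Let $B$ be the product of $q$ balls in $\mathbb R^n$ of radius $1+\rho$ about the origin. For $\mathbf x\in B$ we have $\prod_i\|\mathbf x_i\|\le e^{q\rho}=3/2$. Independence of the entries gives
$$\mathbb E e^{\lambda f(\mathbf x)}\le e^{\lambda^2\sigma^2\prod_i\|\mathbf x_i\|^2/2}\le e^{9\lambda^2\sigma^2/8}.$$

Choose unit vectors $\mathbf u_i$ with $f(\mathbf u)=\|\mathcal A\|$, and let $B'\subset B$ be the product of the balls of radius $\rho$ about them. Since $f$ is multilinear, its average over $B'$ is exactly $f(\mathbf u)$. By Jensen's inequality,
$$e^{\lambda\|\mathcal A\|}\le\frac1{\mathrm{vol}\,B'}\int_{B'}e^{\lambda f}\le\frac{(1+1/\rho)^{nq}}{\mathrm{vol}\,B}\int_Be^{\lambda f}.$$
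The last expression does not involve $\mathbf u$. Taking expectations,
$$\mathbb Ee^{\lambda\|\mathcal A\|}\le(1+q/p_0)^{nq}e^{9\lambda^2\sigma^2/8}.$$
Apply Markov's inequality with $\lambda=4/(9\sigma^2)$, and use $\|\mathcal M\|\le\|\mathcal A\|$. $\blacksquare$

### A.3 Proof of Theorem 1

Let $q=p+1$ and $x=q/p_0$. Then $x>4$, so $\log(1+x)\le x-1$. If (2) fails, rearranging and squaring gives $4nx(x-1)<C_1/\sigma^2-C_2$. Hence
$$nq\log(1+x)\le p_0nx(x-1)<\frac{2}{9\sigma^2}-\log\frac1\delta .$$
By Lemma 2, $\|\mathcal M\|<1$ with probability at least $1-\delta$.

By Lemma 1, it remains to check that $F_c$ is $\|\mathcal M\|$-Lipschitz. This is immediate for $p=1$. For $p\ge2$, put $r=p^{-1/(p-1)}$ and $\pi(\mathbf s)=\mathbf s/\max\{1,\|\mathbf s\|/r\}$. Then
$$F_c(\mathbf s)=\mathcal M\cdot\big(\mathbf s\otimes\pi(\mathbf s)^{\otimes(p-1)}\big).$$
The Jacobian $D\pi(\mathbf s)$ is the identity inside the sphere $\|\mathbf s\|=r$. Outside, it is $r/\|\mathbf s\|$ times an orthogonal projection. In both regions, $\|\pi(\mathbf s)\|\le r$ and $\|\mathbf s\|\,\|D\pi(\mathbf s)\|\le r$. The product rule gives $\|DF_c\|\le pr^{p-1}\|\mathcal M\|=\|\mathcal M\|$ off the sphere. Since $F_c$ is continuous and a segment meets the sphere at most twice, the Lipschitz bound follows. $\blacksquare$

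## B Proofs for Section 3.2

To check Assumption 2 we use Hoeffding's lemma: a zero-mean variable $X$ with values in $[-\sigma,\sigma]$ satisfies $\mathbb Ee^{\lambda X}\le e^{\sigma^2\lambda^2/2}$.

### B.1 Verification of the example

Negating both the state and the noise changes the sign of $a$, so we may take $a=\sigma$. Each $y^{(t)}$ is then a polynomial with non-negative coefficients in independent standard Gaussians. Any two monomials in these variables have non-negative covariance, because $\mathbb Eg^{i+j}\ge\mathbb Eg^i\,\mathbb Eg^j\ge0$ for a standard Gaussian $g$.

Put $g=\varepsilon^{(1)}$ and $N=2^{k+1}$. The polynomial $y^{(2)}$ contains the term $\sigma g^2$, and $y^{(2+k)}$ contains $\sigma^{N-1}g^N$. Therefore
$$\mathrm{Cov}(y^{(2)},y^{(2+k)})\ge\sigma^N\mathrm{Cov}(g^2,g^N)=\sigma^NN\,(N-1)!!\ge\sigma^N(N/2)!\to\infty.\qquad\blacksquare$$

### B.2 Proof of Theorem 2

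We use the resultant (Cox et al., 2005, Ch. 3, Thm. 2.3). This is a polynomial in the coefficients of $n$ forms of degree $p$ in $n$ variables. It vanishes exactly when the forms have a common non-zero complex root, and it equals one at $(x_1^p,\dots,x_n^p)$.

The resultant of $F(\mathbf s)=\mathcal A\cdot\mathbf s^{\otimes p}$ is thus a non-zero polynomial in the entries of $\mathcal A$. A non-zero polynomial in independent atomless variables is almost surely non-zero, by Fubini's theorem and induction on the number of variables. So almost surely $F$ has no zero on the unit sphere, and $\|F(\mathbf s)\|\ge c\|\mathbf s\|^p$ for some $c>0$. Fix such weights.

Choose $R>0$ with $cR^{p-1}\ge3$ and $R^2\ge4\mathbb E\|\varepsilon^{(1)}\|^2$. For any solution, let
$$E_1=\{\|\mathbf s^{(1)}\|\ge R\},\qquad E_2=\{\|\varepsilon^{(k+2)}\|\le2^kR\text{ for all }k\ge0\}.$$
These events are independent. The positive noise density gives $\mathbb P(E_1)>0$, and Markov's inequality gives $\mathbb P(E_2)\ge1-\sum_{k\ge0}4^{-k-1}=2/3$.

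On $E_1\cap E_2$ we have $\|\mathbf s^{(k+1)}\|\ge2^kR$ for all $k\ge0$. Indeed, this bound at step $k$ implies $\|\mathbf s^{(k+2)}\|\ge3\cdot2^kR-2^kR=2^{k+1}R$. Hence
$$\mathbb E\|\mathbf s^{(k+1)}\|^2\ge\tfrac23\,\mathbb P(E_1)\,4^kR^2\to\infty.\qquad\blacksquare$$

### B.3 Proof of Theorem 3

**The weights.** Put $\omega_{l+1}=1$, $\omega_{l+2}=\mathrm i$ and $\omega_j=0$ otherwise. Define
$$\mathcal T_{j_1,\dots,j_p,j}=\begin{cases}\mathrm{Re}(\omega_{j_1}\cdots\omega_{j_p}),&j\in\{1,l+1\},\\ \mathrm{Im}(\omega_{j_1}\cdots\omega_{j_p}),&j=l+2,\\0,&\text{otherwise.}\end{cases}$$
This tensor is symmetric in its first $p$ indices. Its entries lie in $\{0,\pm1\}$, and at most $L=3\cdot2^p$ of them are non-zero.

Let $\eta=\beta/L$. For each multi-index $J$, set $\mathcal A_J=\sigma\mathcal T_J(\eta-\xi_J)$, where the $\xi_J$ are independent Bernoulli variables of mean $\eta$. The entries are independent, zero-mean and bounded by $\sigma$, so Assumption 2 holds.

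With probability at least $1-\beta$, we have $\xi_J=0$ wherever $\mathcal T_J\ne0$. We work on this event. There $\mathcal M=b\mathcal T$ with $b=\sigma\eta$, and $\|\mathcal M\|\le b\sqrt L\le\sigma$. In terms of $z_t=\mathbf h^{(t)}[1]+\mathrm i\,\mathbf h^{(t)}[2]$, the recursion is
$$z_t=bz_{t-1}^p,\qquad\mathbf y^{(t)}=(\mathrm{Re}\,z_t,0,\dots,0)+\varepsilon^{(t)},\tag{5}$$
with all other hidden coordinates equal to zero.

**The solution.** Let $(W_t)$ be a Markov chain on $\{0,1,2,\dots\}$, independent of the noise. From $j\ge1$ it moves to $j-1$. From $0$ it moves to $j\ge0$ with probability $(j+1)^{-3/2}-(j+2)^{-3/2}$. It is irreducible and aperiodic, and direct substitution shows that the law proportional to $(j+1)^{-3/2}$ is invariant. Started from this law, the chain is stationary and mixing in the ergodic-theoretic sense.

Define
$$\theta_t=\sum_{j\ge0}\mathbf 1\{W_{t+j}=0\}\,p^{-j-1},\qquad z_t=\tau e^{2\pi\mathrm i\theta_t},\qquad\tau=b^{-1/(p-1)}.$$
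Since $p\theta_{t-1}-\theta_t$ is an integer and $b\tau^p=\tau$, we have $z_t=bz_{t-1}^p$. Define $\mathbf y^{(t)}$ for $t\ge0$ by (5), using an extra independent noise vector $\varepsilon^{(0)}$. The initial state is independent of the later noise, so this is a solution. It is square-integrable because $|z_t|=\tau$. It is strictly stationary and mixing because it is a time-invariant function of the mixing process $(W_t,\varepsilon^{(t)})$.

**The memory.** Put $X_t=\cos2\pi\theta_t$ and $\mu=\mathbb EX_t$. The first non-zero term of $\theta_t$ has $j=W_t$, so $0<\theta_t\le2^{-W_t}$. Thus $X_t<1$ whenever $W_t\ge1$, which gives $\mu<1$.

The event $\{W_0\ge2N\}$ has probability at least $c'N^{-1/2}$ for some $c'>0$. On it, $W_t\ge N$ for $1\le t\le N$. For large $N$, each of these $X_t$ is then at least $\cos(2\pi2^{-N})\ge(1+\mu)/2$. As the noise is independent of $(X_t)$,
$$\mathrm{Var}\Big(\sum_{t=1}^N\mathbf y^{(t)}[1]\Big)\ge\tau^2\,\mathbb E\Big(\sum_{t=1}^N(X_t-\mu)\Big)^2\ge\tau^2c'N^{-1/2}\Big(\frac{N(1-\mu)}2\Big)^2.$$
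This proves (4).

Finally, let $\gamma$ be the autocovariance function of $\mathbf y^{(t)}[1]$. Dividing (4) by $N$ gives
$$\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)\gamma(k)\to+\infty .$$
These are the Cesàro means of the series $\sum_k\gamma(k)$. The series therefore does not converge, even conditionally, and the process has long memory. $\blacksquare$
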